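# The Exact Bit Cost of Gradient Compression for High-Dimensional Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with its leading constant, how many bits federated clients must upload to reach expected squared gradient norm $\varepsilon$ on a smooth nonconvex objective in high dimension. Let $H$ bound the Hessian trace, $\Delta$ the initial gap, $\zeta^2$ the data heterogeneity, and $\sigma^2/\tau$ the gradient variance in one round. In an explicit bandwidth-limited regime, clients that keep no private state need exactly
$$(1+o(1))\,\frac{H\Delta}{\varepsilon\ln 2}\Big(1+\frac{\zeta^2}{\varepsilon}+\frac{\sigma^2}{\tau\varepsilon}\Big)$$
bits in total. Achievability comes from a sharper, dimension-free convergence theorem for gradient compression with side information. The converse allows any use of earlier messages and holds at every fixed success probability.

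## I. Introduction

Uplink bandwidth limits the training of large models across many clients, and gradient quantization is a standard remedy [2], [3]. Liang, Zhong, Chen and Wu [1] proposed FedSI, which uses the last aggregated gradient as side information for a modulo quantizer. For $N$ homogeneous clients sending $d\log_2 s$ bits in each of $R$ rounds, their main theorem bounds the average squared gradient by
$$\frac{2\Delta}{\eta R}+\frac{\eta L}{N}(1+q_0\beta_0)\frac{\sigma^2}{\tau}+\tau L^2\eta_{\rm loc}^2\sigma^2,\qquad q_0=\frac{4d}{(s-2)^2}.\tag{1}$$
Here $\eta$ is the effective step of a round, $\eta_{\rm loc}$ is the local step, and $\beta_0\le1$ measures the gain from side information.

Later work has improved such bounds in two ways. Shadowheart SGD [4] optimally balances sampling and communication for generic unbiased compressors, whose variance grows with $d$. Sketching methods [5]–[8] replace $d$ by a spectral quantity of the Hessian. They send real numbers and need further structure, such as a Lipschitz Hessian [5] or a matrix dominating the Hessians [6], [8]. Under a local domination assumption, [6, Theorem 2] already reaches the order of our formula, counted in real numbers. The converses in [9], [10] concern convex function values, depend on $d$, and are tight up to constant or logarithmic factors. To our knowledge, the leading constant of the bit cost of stationarity was unknown, as was whether historical gradients can lower it.

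Our contributions are the following. *1)* We replace $q_0$ by approximately $H/(2LB\ln2)$ for $B$-bit messages. Only a pointwise upper bound $H$ on the Hessian trace is used, and $H=dL$ is always valid. The theorem also covers heterogeneous data, which [1] left open. *2)* We prove that the resulting bit cost is optimal, including its constant, in a high-dimensional regime. *3)* We obtain the exact cost for clients with private memory as well.

## II. Problem Setting

Starting from $x^0=0\in\mathbb R^d$, $d\ge2$, a server and $N$ clients seek a stationary point of
$$f(x)=\frac1N\sum_{j=1}^Nf_j(x),\qquad f_j(x)=\mathbb E_{z\sim\mathcal P_j}\,l(x,z).$$
The loss and all problem constants are known, while the distributions $\mathcal P_j$ are not. In each of $R$ rounds, each client draws $\tau$ fresh samples and sends $B$ bits. Earlier messages are public, and the parties share random coins. The output $\hat x$ is a function of the messages and coins.

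A protocol is *memoryless* if each message is an arbitrary function of the coins, the earlier messages and the sender's current samples. This allows unlimited local computation, and it includes FedSI once its transmitted norm is rounded. A protocol *with memory* may also use the sender's older samples.

## III. Federated Aggregation With Spherical Codes

### A. Federated Averaging

In round $r$, Client $j$ computes the average $v_j^r$ of its $\tau$ stochastic gradients at $x^r$. This corresponds to $\eta_{\rm loc}\to0$, the most favorable case of (1). With side information $h_j^r$ and independent copies of the quantizer $Q$ below, the server sets
$$U^r=\frac1N\sum_{j=1}^N\big(h_j^r+Q(v_j^r-h_j^r)\big),\qquad x^{r+1}=x^r-\eta U^r.\tag{2}$$

### B. Compression

We combine the random spherical code of [13] with the unbiased rescaling of a spherical cap used in [14]. Fix $b\ge1$ and $\nu>0$, and put $m=d-1$ and $c=(1-e^{-2b/m})^{1/2}$. The shared coins generate independent uniform unit vectors $Z_1,Z_2,\dots$ in $\mathbb R^d$.

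For $v\ne0$, the encoder sends the first index $i^*$ such that $C:=\langle Z_{i^*},v/\|v\|\rangle\ge c$. It also sends $\hat\rho$, an independent unbiased rounding of $\|v\|$ to its two neighbors in the grid $\{\nu((1+1/b)^i-1):i\ge0\}$. The decoder returns
$$Q(v)=\hat\rho\,Z_{i^*}/\mu,\qquad \mu=\mathbb EC.$$
The constant $\mu$ depends only on $b$ and $d$. We set $Q(0)=0$.

The next lemma bounds the effect of quantization on the objective directly.

**Lemma 1.** *Each $Z_i$ is accepted with probability at least $e^{-b}/(6\sqrt b)$. If $f$ is $L$-smooth and $\operatorname{tr}\nabla^2f\le H$ almost everywhere, with $H\ge0$, then for all $y,v\in\mathbb R^d$ and $\gamma\in\mathbb R$,*
$$\mathbb Ef(y+\gamma Q(v))\le f(y+\gamma v)+\frac{\gamma^2Lq}{2}(\|v\|^2+\nu^2),$$
*where*
$$q:=\Big(1+\frac1{2b}\Big)\frac{H/L+1}{m(e^{2b/m}-1)}+\frac2b\ \le\ \Big(1+\frac1{2b}\Big)\frac{H}{2bL}+\frac3b.\tag{3}$$

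*Proof.* See Appendix A.

### C. Selecting Side Information

Client $j$ takes for $h_j^r$ whichever of $0$ and $U^{r-1}$ is closer to $v_j^r$, with $U^{-1}=0$.

**Algorithm 1.** For $r=0,\dots,R-1$:

1. Each client computes $v_j^r$ and selects $h_j^r$.
2. It sends one bit for this selection and the two indices describing $Q(v_j^r-h_j^r)$.
3. The server applies (2).

The output is $x^r$ for a uniformly random $r\in\{0,\dots,R-1\}$.

## IV. Convergence Analysis

**Assumption 1.** The function $f$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $\operatorname{tr}\nabla^2f\le H$ almost everywhere, with $H>0$.

**Assumption 2.** For all $x$ and $j$, the gradient $\nabla l(x,z)$ with $z\sim\mathcal P_j$ has mean $\nabla f_j(x)$ and variance at most $\sigma^2$. Moreover, $\frac1N\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2$.

The assumptions of [1] imply these with $H=dL$ and $\zeta=0$. We write $V=\zeta^2+\sigma^2/\tau$.

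**Theorem 1.** *Under Assumptions 1 and 2, if $\eta L(1+q/N)\le1$, then Algorithm 1 satisfies*
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\le\frac{2\Delta}{\eta R}+\frac{\eta L}{N}\Big(\frac{\sigma^2}{\tau}+q(\beta V+\nu^2)\Big),$$
*where $\beta=\sum_{r,j}\mathbb E\|v_j^r-h_j^r\|^2\big/\sum_{r,j}\mathbb E\|v_j^r\|^2\le1$, with $0/0=0$.*

The indices in Algorithm 1 are unbounded. They can be truncated to a fixed length without assuming bounded gradients.

**Corollary 1.** *Let $0<\varepsilon\le L\Delta$ and $\nu^2=\varepsilon/b$, and put*
$$K=\varepsilon+\frac{\sigma^2}{N\tau}+\frac qN(\varepsilon+V+\nu^2),\quad R=\Big\lceil\frac{2L\Delta K}{\varepsilon^2}\Big\rceil,\quad J=\frac{4bNRL\Delta}{\varepsilon}.$$
*Under Assumptions 1 and 2, a memoryless $R$-round protocol achieves $\mathbb E\|\nabla f(\hat x)\|^2\le(1+1/b)\varepsilon$ with*
$$B\ln2\le b+\tfrac32\ln b+2\ln\ln J+O(1).$$

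*Proofs.* See Appendix A.

**Remark 1.** At the rate used in [1], $b=d\ln s$ with $s$ fixed, (3) gives $q\le(1+o(1))/(s^2-1)$ as $d\to\infty$, even for $H=dL$. The corresponding value in (1) is $4d/(s-2)^2$. The price is shared randomness and a search over $O(\sqrt b\,e^b)$ codewords on average. The search can be shortened by averaging $k$ independent quantizers with a small parameter $b_0$, for which Lemma 1 gives the factor $q(b_0)/k$.

**Remark 2.** Clients with memory can merge $g$ rounds, replacing $(B,\tau)$ by $(gB,g\tau)$. Let $\zeta=0$, $\omega=(H/L+1)/B$ and $m_0=\sigma^2/(N\tau\varepsilon)$, and let $B$ exceed a sufficiently large multiple of $\ln\ln J$. With $g=\lceil1+\sqrt{\omega m_0}\rceil$, Corollary 1 needs
$$O\Big(\frac{L\Delta}{\varepsilon}\Big(1+\frac\omega N+\sqrt{\omega m_0}+m_0\Big)\Big)$$
rounds. This is the bound of [4] for identical workers, with its compression variance, of order $d/B$ for $B\le d$, replaced by $(H/L+1)/B$.

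We now show that Corollary 1 has the best possible constant. Define
$$\mathcal I=\frac{H\Delta}{\varepsilon}\Big(1+\frac V\varepsilon\Big).$$
Limits are taken along any sequence of parameter values, under the following conditions.

**(A) High dimension.** The ratios $L\Delta/\varepsilon$, $H\Delta/(\varepsilon+\sigma^2)$ and $d\varepsilon/(H\Delta)$ tend to infinity. Either $\zeta=0$, or both $\zeta^2=o(N\varepsilon)$ and $N^2=o(H\Delta/\varepsilon)$.

**(B) Limited bandwidth.** $B/\ln\ln\mathcal I\to\infty$ and $BL(N\varepsilon+\sigma^2/\tau)=o(H(\varepsilon+V))$.

For example, both hold when $\zeta=0$, the values $L,\Delta,\sigma,N,\tau$ are fixed, $\varepsilon\to0$, $H=\varepsilon^{-1}$, $B=\lceil\varepsilon^{-1/2}\rceil$ and $d\ge\varepsilon^{-3}$.

**Theorem 2.** *Let $R^*$ be the least number of rounds in which a memoryless protocol guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ on every problem satisfying Assumptions 1 and 2. Under (A) and (B),*
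$$NR^*B\ln2=(1+o(1))\,\mathcal I.$$
*The lower bound needs only (A) and $B\to\infty$. It remains true for convex losses, and if the protocol need only achieve $\|\nabla f(\hat x)\|^2\le\varepsilon$ with a fixed positive probability.*

**Corollary 2.** *Under (A), for any $B\ge1$, a protocol with memory that has the same guarantee needs*
$$NRB\ln2\ge(1-o(1))\frac{H\Delta}{\varepsilon}\Big(1+\frac{\zeta^2}{\varepsilon}\Big).$$
*This is asymptotically attained whenever there are integers $g\ge1$ such that $\sigma^2/(g\tau)=o(\varepsilon+\zeta^2)$ and (B) holds with $(gB,g\tau)$ in place of $(B,\tau)$.*

*Proofs.* See Appendix B.

**Remark 3.** Achievability uses only $\beta\le1$, so it also holds with $h_j^r=0$. In this regime, side information built from earlier messages therefore cannot improve the worst-case leading constant, although it may help on particular problems. Private memory does improve it: under the conditions of Corollary 2, it removes exactly the term $\sigma^2/(\tau\varepsilon)$.

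## V. Conclusions and Future Work

We sharpened the convergence theorem of [1] to a dimension-free bound whose bit cost is asymptotically exact under (A) and (B). Theorem 1 holds in all dimensions $d\ge2$, but we do not claim its constant is optimal outside that regime. The exact cost for $d=O(H\Delta/\varepsilon)$, for $\zeta^2\gtrsim N\varepsilon$, and for memoryless messages of constant length is not determined here.

## References

[1] K. Liang, H. Zhong, H. Chen, and Y. Wu, "Wyner-Ziv gradient compression for federated learning," arXiv:2111.08277, 2021.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[3] F. Haddadpour, M. M. Kamani, A. Mokhtari, and M. Mahdavi, "Federated learning with compression: Unified analysis and sharp guarantees," *AISTATS*, 2021.

[4] A. Tyurin, M. Pozzi, I. Ilin, and P. Richtárik, "Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity," arXiv:2402.04785, 2024.

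[5] P. Yue et al., "CORE: Common random reconstruction for distributed optimization with provable low communication complexity," arXiv:2309.13307, 2023.

[6] Z. Li, B. Ying, Z. Liu, C. Dong, and H. Yang, "Achieving dimension-free communication in federated learning via zeroth-order optimization," arXiv:2405.15861, 2024.

[7] M. Shrivastava, B. Isik, Q. Li, S. Koyejo, and A. Banerjee, "Sketching for distributed deep learning: A sharper analysis," *NeurIPS*, 2024.

[8] T. Flynn, P. Johnstone, and S. Yoo, "Problem-dependent convergence bounds for randomized linear gradient compression," arXiv:2411.12898, 2024.

[9] P. Mayekar and H. Tyagi, "Limits on gradient compression for stochastic optimization," *ISIT*, 2020.

[10] M. Kim, "Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation," arXiv:2606.00703, 2026.

[11] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," *ISIT*, 2021.

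[12] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 1998.

[13] A. Albasyoni, M. Safaryan, L. Condat, and P. Richtárik, "Optimal gradient compression for distributed and federated learning," arXiv:2010.03246, 2020.

[14] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers, "Protection against reconstruction and its applications in private federated learning," arXiv:1812.00984, 2018.

[15] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

## Appendix A: Proof of Theorem 1

### Proof of Lemma 1

Let $Z$ be a uniform unit vector and $e$ a fixed one. Then $1-\langle Z,e\rangle^2$ has law $\mathrm{Beta}(m/2,1/2)$. Hence $W=-\frac m2\ln(1-\langle Z,e\rangle^2)$ has density proportional to
$$e^{-w}(1-e^{-2w/m})^{-1/2}.$$
Its ratio to $w^{-1/2}e^{-w}$ is increasing, so $2W$ stochastically dominates a squared standard Gaussian. The acceptance probability is therefore
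$$\tfrac12\Pr(W\ge b)\ge\Pr\big(\mathcal N(0,1)\ge\sqrt{2b}\big)\ge\frac{\sqrt{2b}\,e^{-b}}{(1+2b)\sqrt{2\pi}}\ge\frac{e^{-b}}{6\sqrt b}.$$

The ratio of the density to $e^{-w}$ is decreasing, so $\mathbb E[W\mid W\ge b]\le b+1$. By concavity, $1-e^{-2w/m}\le c^2w/b$ for $w\ge b$. Since $C\ge c$ and $\mu\ge c$,
$$\frac{\mathbb EC^2}{\mu^2}\le1+\frac1b,\qquad\frac{1-C^2}{\mu^2}\le\frac1{e^{2b/m}-1}.$$

Let $v\neq0$ and $\bar\rho^2=\|v\|^2+\nu^2$. The grid spacing at $\|v\|$ is at most $(\|v\|+\nu)/b$, so $\operatorname{Var}\hat\rho\le\bar\rho^2/(2b)$. By rotational symmetry,
$$Q(v)=\rho_1\frac{v}{\|v\|}+\rho_2O,\qquad\rho_1=\frac{\hat\rho C}{\mu},\quad\rho_2=\frac{\hat\rho\sqrt{1-C^2}}{\mu},$$
where $O$ is uniform on the unit sphere of $v^\perp$ and independent of $(\rho_1,\rho_2)$. The preceding estimates give
$$\mathbb E\rho_1=\|v\|,\qquad\operatorname{Var}\rho_1\le\frac{2\bar\rho^2}{b},\qquad\mathbb E\rho_2^2\le\frac{(1+\frac1{2b})\bar\rho^2}{e^{2b/m}-1}.\tag{4}$$

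Suppose first that $f$ is $C^2$. Its Laplacian along $v^\perp$ is at most $H+L$. Thus $o\mapsto f(y'+o)-\frac{H+L}{2m}\|o\|^2$ is superharmonic on $v^\perp$ for every $y'$. The classical mean value inequality yields
$$\mathbb Ef(y'+\rho O)\le f(y')+\frac{(H+L)\rho^2}{2m}\qquad(\rho\in\mathbb R).\tag{5}$$
Mollification preserves both Hessian bounds, so (5) holds for every $f$ in the lemma.

Apply (5) conditionally on $(\rho_1,\rho_2)$, and then use $L$-smoothness along $v$:
$$\mathbb Ef(y+\gamma Q(v))\le f(y+\gamma v)+\frac{\gamma^2}{2}\Big(L\operatorname{Var}\rho_1+\frac{H+L}{m}\mathbb E\rho_2^2\Big).$$
Now (4) proves the claim. The inequality in (3) follows from $m(e^{2b/m}-1)\ge2b$. ∎

### Proof of Theorem 1

Condition on the past and on the samples of round $r$. Apply Lemma 1 with $\gamma=-\eta/N$ to the $N$ independent quantizers in turn. With $\bar v^r=\frac1N\sum_jv_j^r$, this gives
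$$\mathbb Ef(x^{r+1})\le\mathbb Ef(x^r-\eta\bar v^r)+\frac{\eta^2Lq}{2N^2}\sum_j\big(\mathbb E\|v_j^r-h_j^r\|^2+\nu^2\big).$$
Let $G_r=\mathbb E\|\nabla f(x^r)\|^2$, which is finite by induction. Smoothness and Assumption 2 give
$$\mathbb Ef(x^r-\eta\bar v^r)\le\mathbb Ef(x^r)-\eta G_r+\frac{\eta^2L}{2}\Big(G_r+\frac{\sigma^2}{N\tau}\Big)$$
and $\frac1N\sum_j\mathbb E\|v_j^r\|^2\le G_r+V$. Summing over $r$, with $G=\frac1R\sum_rG_r$, we obtain
$$G\le\frac{\Delta}{\eta R}+\frac{\eta L}{2}\Big[G+\frac{\sigma^2}{N\tau}+\frac qN\big(\beta(G+V)+\nu^2\big)\Big].\tag{6}$$
The coefficient of $G$ on the right is at most $1/2$. Rearranging proves the theorem. ∎

### Proof of Corollary 1

Take $\eta=\varepsilon/(LK)$. Using $\beta\le1$ in (6),
$$G\le\frac\varepsilon2+\frac{\varepsilon}{2K}\big[K+(1+q/N)(G-\varepsilon)\big].$$
Since $\varepsilon(1+q/N)\le K$, this forces $G\le\varepsilon$.

A client now sends an overflow symbol if $i^*>\lceil6\sqrt b\,e^b\ln J\rceil$ or if $\|v_j^r-h_j^r\|^2>J(\varepsilon+V)$. After any overflow the server outputs $0$. Until then, the protocol agrees with Algorithm 1.

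By Lemma 1, Markov's inequality and a union bound, an overflow has probability at most $2NR/J$. Since $\|\nabla f(0)\|^2\le2L\Delta$,
$$\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon+4L\Delta NR/J=(1+1/b)\varepsilon.$$

Finally, $q\ge2/b$ and $R\ge2K/\varepsilon$ imply $1+V/\varepsilon\le bNR$. Hence $J(\varepsilon+V)/\nu^2\le J^3$, and only $O(b\ln J)$ grid points are used. There are $O(b^{3/2}e^b\ln^2J)$ possible messages. ∎

## Appendix B: Proof of Theorem 2

We first prove a strong converse for finding a direction correlated with a Gaussian vector. We then construct losses whose approximate stationary points all provide such a direction.

The observation model is an interactive version of the Gaussian CEO problem [12]. Step 1 below is a pointwise form of the Fisher information bound of [11], which [10] applied to quadratic optimization. Proving strong converses by a change of measure follows [15].

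**Lemma 2.** *Let $\theta,\xi_1,\dots,\xi_N,\xi'_1,\dots,\xi'_M$ be independent standard Gaussian vectors in $\mathbb R^n$. Fix $S_1,S_2\ge0$ and indices $j(1),\dots,j(M)$. Suppose that message $\Pi_i$ takes at most $e^k$ values and is a function of $\Pi_{<i}$ and*
$$Y_i=\theta+\sqrt{S_1}\,\xi_{j(i)}+\sqrt{S_2}\,\xi_i'.$$
*Let $w$ be a unit vector determined by $\Pi=(\Pi_1,\dots,\Pi_M)$. If $\Pr(\langle w,\theta\rangle\ge t)\ge p>0$ and $t\ge2/p$, then*
$$\frac{1+S_1+S_2}{2}\Big(t-\frac2p\Big)^2\le Mk+\frac{1+N\sqrt n\,\mathbf 1_{S_1>0}+2M\sqrt k\,\mathbf 1_{S_2>0}}{p}.$$

*Proof.* Write $S=S_1+S_2$, $\xi=(\xi_j)_j$ and $P_\theta(\pi)=\Pr(\Pi=\pi\mid\theta)$. Let $\ell=-\ln P_\theta(\Pi)$, and let $\ell'$ be the same quantity with conditioning on $(\theta,\xi)$.

*Step 1: the score.* Suppose $S>0$. A shift of $\theta$ can be absorbed into the Gaussian noise. For each possible transcript, $P_\theta(\pi)$ is therefore positive and smooth in $\theta$, with bounded gradient. Define
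$$\psi=\nabla_\theta\ln P_\theta(\pi)\big|_{\pi=\Pi},\qquad\bar\xi_j=\mathbb E[\xi_j\mid\theta,\Pi],\qquad\bar\xi_i'=\mathbb E[\xi_i'\mid\theta,\xi,\Pi].$$
Differentiating the Gaussian densities gives
$$\sqrt{S_1}\,\psi=\sum_j\bar\xi_j,\qquad\sqrt{S_2}\,\psi=\mathbb E\Big[\sum_i\bar\xi_i'\,\Big|\,\theta,\Pi\Big].\tag{7}$$
If $S_1$ or $S_2$ is zero, the corresponding conditional means vanish.

By the variational formula for relative entropy, a law with mean $a$ has relative entropy at least $\|a\|^2/2$ with respect to the standard Gaussian. The law of $(\xi'_i)_i$ given $(\theta,\xi,\Pi)$ has relative entropy $\ell'$. The law of $\xi$ given $(\theta,\Pi)$ has density $e^{\ell-\ell'}$ with respect to the standard Gaussian. Therefore
$$\sum_i\|\bar\xi_i'\|^2\le2\ell',\qquad\sum_j\|\bar\xi_j\|^2\le2\ell-2\,\mathbb E[\ell'\mid\theta,\Pi].$$
Squaring (7) and using Jensen's inequality,
$$S\|\psi\|^2\le2\ell+\Gamma_1+\mathbb E[\Gamma_2\mid\theta,\Pi],\tag{8}$$
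where $\Gamma_1=\sum_{j\ne j'}\langle\bar\xi_j,\bar\xi_{j'}\rangle$ and $\Gamma_2=\sum_{i\ne i'}\langle\bar\xi'_i,\bar\xi'_{i'}\rangle$.

*Step 2: the cross terms.* Given $\theta$, the event $\{\Pi=\pi\}$ is a product event over clients. The $\xi_j$ are thus independent given $(\theta,\Pi)$, and
$$\Gamma_1=\mathbb E\Big[\sum_{j\ne j'}\langle\xi_j,\xi_{j'}\rangle\,\Big|\,\theta,\Pi\Big].$$
It follows that $\mathbb E\Gamma_1^2\le2N^2n$.

Given $(\theta,\xi)$, the same event is a product event over the $\xi_i'$, and its $i$-th factor depends on $\pi$ only through $\pi_{\le i}$. Hence $\bar\xi_i'=\mathbb E[\xi_i'\mid\theta,\xi,\Pi_{\le i}]$. These vectors are martingale differences with conditional covariance at most the identity. Since $\mathbb E\ell'$ is a conditional entropy of $\Pi$, it is at most $Mk$. Thus
$$\mathbb E\Gamma_2^2\le4\sum_i\mathbb E\Big\|\sum_{i'<i}\bar\xi'_{i'}\Big\|^2\le8M\,\mathbb E\ell'\le8M^2k.$$
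Consequently,
$$\Gamma:=\mathbb E|\Gamma_1|+\mathbb E|\Gamma_2|\le2N\sqrt n\,\mathbf 1_{S_1>0}+3M\sqrt k\,\mathbf 1_{S_2>0}.$$

*Step 3: change of measure.* Put $X=\langle w,\theta\rangle$ and $\chi=\min\{1,e^{X-t}\}$, so that $\mathbb E\chi\ge p$. Define $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\chi\,\cdot\,]/\mathbb E\chi$ and $y=\tilde{\mathbb E}X$. Since $\chi\cdot(t-X)\le1$, we have $y\ge t-1/p$.

For $S>0$, apply Gaussian integration by parts to $\chi P_\theta(\pi)$ in the direction $w(\pi)$, and sum over $\pi$. The derivative of $\chi$ in that direction is at most $\chi$, so $y\le1+\tilde{\mathbb E}\|\psi\|$. With (8), this gives
$$S(t-2/p)^2\le2\,\tilde{\mathbb E}\ell+\Gamma/p.\tag{9}$$
For $S=0$, (9) holds trivially with $\Gamma=0$.

There are at most $e^{Mk}$ transcripts, so
$$\mathbb Ee^{\ell+yX-y^2/2}\le\sum_\pi\mathbb Ee^{y\langle w(\pi),\theta\rangle-y^2/2}\le e^{Mk}.$$
Jensen's inequality under $\tilde{\mathbb E}$ now yields
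$$\tilde{\mathbb E}\ell+y^2/2\le Mk+\ln(1/p).$$
Combining this with (9) and $y\ge t-2/p\ge0$ proves the lemma. ∎

### The hard problems

Assume (A) and fix $\delta\in(0,1/10)$. Implied constants may depend on $\delta$, and inequalities are asserted sufficiently far along the parameter sequence. Put
$$T=\frac{H\Delta}{\varepsilon},\qquad n=\Big\lceil\frac{2T}{\delta}\Big\rceil,\qquad\lambda=\frac{(1-\delta)H}{n}.$$
Then $n\le d$, $2\lambda\Delta\le\delta\varepsilon$ and $\lambda\Delta=\Theta(\varepsilon)$. Our losses use only the first $n$ coordinates, so we work in $\mathbb R^n$.

Choose a convex $C^2$ function $\phi$ with $\phi'=0$ on $(-\infty,-\Delta]$, $\phi'=1$ on $[-(1-\delta)\Delta,\infty)$, and $\phi''\le2/(\delta\Delta)$. Define the convex loss
$$l(x,z)=\phi(u(x,z)),\qquad u(x,z)=\tfrac\lambda2\|x\|^2-\langle z,x\rangle.$$
For independent standard Gaussian vectors $\theta,\xi_1,\dots,\xi_N$, let
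$$a=\alpha\theta,\qquad a_j=a+\kappa\xi_j,\qquad\mathcal P_j=\mathcal N(a_j,\varsigma^2I_n).$$
Here $\alpha^2=(1+3\delta)\varepsilon/n$ and $\varsigma^2=(1-\delta)\sigma^2/n$. We take $\kappa^2=(1-\delta)\zeta^2/n$ if $\zeta^2\ge\delta\varepsilon$, and $\kappa=0$ otherwise.

**Lemma 3.** *With probability $1-o(1)$ over $(\theta,\xi)$, this problem satisfies Assumptions 1 and 2, and every $x$ with $\|\nabla f(x)\|^2\le(1+\delta)\varepsilon$ satisfies*
$$\langle x,\theta\rangle>t\|x\|,\qquad\text{where }\ t=\Big(\frac{2(1-\delta)^2}{1+3\delta}\,T\Big)^{1/2}.$$

*Proof.* With probability $1-o(1)$, we have $\|\theta\|^2=(1+o(1))n$. If $\kappa>0$, the matrix $(\langle\xi_j,\xi_{j'}\rangle/n)_{j,j'}$ has expected squared Frobenius distance $N(N+1)/n=o(1)$ from the identity. It is then within $o(1)$ of the identity with probability $1-o(1)$.

Fix an outcome with these properties, and let $z$ follow the mixture $\frac1N\sum_j\mathcal P_j$. Then
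$$\|a\|^2=(1+3\delta+o(1))\varepsilon,\qquad\max_j\|a_j-a\|^2\le(1-\delta+o(1))\zeta^2,$$
$$D^2:=\sup_{\|e\|=1}\mathbb E\langle z-a,e\rangle^2\le\zeta^2/N+\varsigma^2=o(\varepsilon).$$
Below, $e=x/\|x\|$, chosen arbitrarily when $x=0$. The derivatives of $l$ grow polynomially, so we may differentiate under expectations.

*Assumption 1.* The gap is at most $\phi(0)-\inf\phi\le\Delta$. The Hessian of the loss is
$$\nabla^2l=\lambda\phi'(u)I_n+\phi''(u)(\lambda x-z)(\lambda x-z)^\top.$$
Wherever $\phi''(u)>0$ we have $u<0$. At such points,
$$\|\lambda x-z\|^2=\|z\|^2+2\lambda u\le\|z\|^2,\qquad\lambda\|x\|\le2\langle z,e\rangle.$$
The first inequality and (A) give
$$\operatorname{tr}\nabla^2f\le(1-\delta)H+O\big((\varepsilon+\zeta^2+\sigma^2)/\Delta\big)\le H.$$
The second gives $|\langle\lambda x-z,e'\rangle|\le2|\langle z,e\rangle|+|\langle z,e'\rangle|$ for every unit $e'$. Hence
$$\|\nabla^2f\|\le\lambda+\frac{18(\|a\|+D)^2}{\delta\Delta}=O(\varepsilon/\Delta)\le L.$$

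*A perturbation bound.* For all $x,z,z'$,
$$\nabla l(x,z)-\nabla l(x,z')=-\phi'(u(x,z))(z-z')+\varrho,\qquad\|\varrho\|\le A_{z'}|\langle z-z',e\rangle|,\tag{10}$$
where $A_{z'}=5+40\|z'\|^2/(\delta\lambda\Delta)$. Indeed,
$$\varrho=[\phi'(u(x,z))-\phi'(u(x,z'))](\lambda x-z').$$
If $\lambda\|x\|\le4\|z'\|$, the bound follows from $\phi''\le2/(\delta\Delta)$ and $\|\lambda x-z'\|\le5\|z'\|$. Otherwise $u(x,z')\ge\lambda\|x\|^2/4$, so $\varrho=0$ unless $u(x,z)<0$. In that case $|\langle z-z',e\rangle|\ge\lambda\|x\|/4\ge\|\lambda x-z'\|/5$, which proves (10).

*Assumption 2.* By (A), $A_a=O(1)$ and $A_{a_j}=O(1+\zeta^2/\varepsilon)=o(\sqrt n)$. Taking $z'=a_j$ in (10) bounds the gradient variance of Client $j$ by $\varsigma^2(\sqrt n+A_{a_j})^2\le\sigma^2$.

If $\kappa=0$, the clients are identical. Otherwise take $z'=a$. For any random vector $Y$ and any $[0,1]$-valued variable $F$, we have $\|\mathbb E[FY]\|\le\sup_{\|e'\|=1}\mathbb E|\langle Y,e'\rangle|$. Thus
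$$\|\nabla f_j(x)-\nabla l(x,a)\|\le\|a_j-a\|+\varsigma+A_a\,\mathbb E_{\mathcal P_j}|\langle z-a,e\rangle|.$$
The root mean square over $j$ is at most $\sqrt{1-\delta+o(1)}\,\zeta+o(\sqrt\varepsilon)\le\zeta$, because $\zeta^2\ge\delta\varepsilon$. Centering at $\nabla f(x)$ can only decrease it.

*Stationary points.* Averaging (10) over the mixture, with $z'=a$, gives
$$\sup_x\|\nabla f(x)-\nabla l(x,a)\|\le(1+A_a)D=o(\sqrt\varepsilon).$$
If $\langle x,\theta\rangle\le t\|x\|$, then $u(x,a)\ge-\alpha^2t^2/(2\lambda)=-(1-\delta)\Delta$. So $\phi'(u(x,a))=1$, and
$$\|\nabla l(x,a)\|^2=\|a\|^2+2\lambda u(x,a)\ge(1+2\delta+o(1))\varepsilon.$$
Therefore $\|\nabla f(x)\|^2>(1+\delta)\varepsilon$. ∎

### Proof of Theorem 2

*Converse.* Under either guarantee in the theorem, $\|\nabla f(\hat x)\|^2\le(1+\delta)\varepsilon$ holds with probability bounded away from zero on every admissible problem. For the guarantee in expectation, this is Markov's inequality. Let $w$ be the direction of the first $n$ coordinates of $\hat x$, chosen arbitrarily if they vanish. By Lemma 3, $\Pr(\langle w,\theta\rangle\ge t)\ge p$ for a fixed $p>0$.

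A client's $\tau$ Gaussian samples in a round decompose into their mean and residuals. The residuals are independent of $\theta$, $\xi$ and all the sample means. By averaging, we can fix the residuals and coins while keeping the probability at least $p$.

Each sample mean divided by $\alpha$ is then an observation $Y_i$ in Lemma 2, with
$$M=NR,\qquad k=B\ln2,\qquad S_1=\kappa^2/\alpha^2,\qquad S_2=\varsigma^2/(\tau\alpha^2).$$
For either choice of $\kappa$,
$$1+S_1+S_2\ge\frac{1-\delta}{1+3\delta}\Big(1+\frac V\varepsilon\Big).$$
Moreover, $t\to\infty$ and $1+N\sqrt n\,\mathbf 1_{S_1>0}=o(T)$ by (A), and $M\sqrt k=o(Mk)$ because $B\to\infty$. Lemma 2 yields
$$\liminf\frac{NRB\ln2}{\mathcal I}\ge\frac{(1-\delta)^3}{(1+3\delta)^2}.$$
Letting $\delta\to0$ proves the lower bound.

*Achievability.* Apply Corollary 1 with
$$b=B\ln2-2\ln B-3\ln\ln\mathcal I=(1-o(1))B\ln2$$
and with $\varepsilon/(1+1/b)$ in place of $\varepsilon$. By (3),
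$$NRb\le O\Big(\frac{BL\Delta(N\varepsilon+\sigma^2/\tau)}{\varepsilon^2}\Big)+(1+o(1))\frac{(H+6L)\Delta(\varepsilon+V)}{\varepsilon^2}.$$
The first term is $o(\mathcal I)$ by (B). Condition (A) gives $\varepsilon+V=O(N\varepsilon+\sigma^2/\tau)$, so (B) also gives $L=o(H)$. Hence $NRb\le(1+o(1))\mathcal I$ and $J=O(\mathcal I^2)$. With this bound on $J$, the messages of Corollary 1 fit in $B$ bits. ∎

### Proof of Corollary 2

Use the hard problems with $\varsigma=0$. Every sample of Client $j$ then equals $a_j$, so memory adds nothing. The converse above applies with $S_2=0$, and the term $M\sqrt k$ is absent. No condition on $B$ is therefore needed.

For achievability, merge every $g$ rounds and apply Theorem 2 with $(gB,g\tau)$. ∎
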